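\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{A log-squared lower bound and a matching golden ratio algorithm for strongly pseudomonotone mixed variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a mixed variational inequality can be solved when its operator $F$ is $\gamma$-strongly pseudomonotone and $L$-Lipschitz and its convex term $g$ is arbitrary. Hieu, Cho and Xiao stated a linear rate for a golden ratio algorithm under these hypotheses. We show that no deterministic method based on values of $F$ converges linearly on all such problems. Already in the plane, with a linear $g$, a unique solution and any ratio $\kappa=L/\gamma>1$, each such method has an instance on which the residual stays above $e^{-C\sqrt n}$. It has another on which the distance to the solution exceeds a prescribed null sequence infinitely often. If the dimension is unrestricted, $\kappa\ge64$ and $\varepsilon\le\kappa^{-16}$, then even randomized methods need $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations of $F$ to reach the relative residual $\varepsilon$. A golden ratio algorithm which knows $\gamma$ and $L$ and projects onto truncated sublevel sets of $g$ attains this order for every $g$.
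\end{abstract}

\section{Introduction}\label{intro}

This paper is concerned with the \emph{mixed variational inequality problem}
$$
\mbox{Find } x^*\in\R^m \mbox{ such that } \ip{F(x^*)}{x-x^*}+g(x)-g(x^*)\ge0,\quad\forall x\in\R^m,
\eqno{\bf (VIP)}
$$
for an operator $F:\R^m\to\R^m$ and a proper, convex, lower semicontinuous function $g:\R^m\to(-\infty,+\infty]$. Its solutions are the zeros of the \emph{residual}
$$
\res(x)=\operatorname{dist}\big(0,F(x)+\partial g(x)\big).
$$
When $g$ is the indicator function of a closed convex set, {\bf (VIP)} is the classical variational inequality \cite{KS}. We impose two conditions, with $0<\gamma\le L$, and we write $\kappa=L/\gamma$.

\medskip
(SP) $\ip{F(y)}{x-y}\ge0\ \Longrightarrow\ \ip{F(x)}{x-y}\ge\gamma\|x-y\|^2$ for all $x,y\in\R^m$.

\smallskip
(LC) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\R^m$.
\medskip

For the classical problem these conditions give linear convergence, at a cost of order $\kappa$ evaluations of $F$ per digit \cite{KLL}. For {\bf (VIP)}, Malitsky's golden ratio algorithm \cite{M} uses one value of $F$ and one proximal step per iteration. Its range of parameters has since been enlarged in \cite{ABM,STV}. Algorithms of this family converge linearly under an error bound \cite{M,STV}, under strong monotonicity \cite{KV}, and for strongly pseudomonotone bifunctions \cite{HSM}. When applied to {\bf (VIP)}, the last hypothesis restricts $F$ and $g$ jointly.

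Hieu, Cho and Xiao \cite{HCX} proposed two stepsize rules for the golden ratio algorithm, and stated rates under (SP) and (LC) alone, for every $g$. With $x^\dagger$ the solution, their diminishing rule is said to give $\|x_n-x^\dagger\|^2=O(n^{p-1})$ for $0<p<1$ \cite[Remark 1]{HCX}, and their adaptive rule a linear rate \cite[Theorem 3.3]{HCX}.\footnote{In \cite{HCX}, the implication (SP) is printed with $F(x)$ and $F(y)$ interchanged, which would admit $F(x)=-x$. We read this as a misprint for the standard definition used here.} However, the last step of \cite[(4)]{HCX} uses the inequality $\ip{F(x_n)-F(x^\dagger)}{x_n-x^\dagger}\ge\gamma\|x_n-x^\dagger\|^2$, which does not follow from (SP). This step can be avoided when $g$ is an indicator function. For other $g$ one is led to ask whether a better proof, a better stepsize rule or a different algorithm could deliver these rates.

We show that none can, and we find the rate that takes their place. The lower bounds hold for a linear $g$ and for problems with exactly one solution.
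\begin{itemize}
\item For $m=2$ and any $\kappa>1$, each deterministic method has a problem on which $\res(x_n)\ge e^{-C\sqrt n}$ for all $n$. For $\|x_n-x^\dagger\|$ it can guarantee no rate at all, even with constants that depend on the problem (Theorem \ref{plane}).
\item For $\kappa\ge64$, $\varepsilon\le\kappa^{-16}$ and a dimension polynomial in $\kappa$ and $\log(1/\varepsilon)$, even randomized methods need $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations to reduce the residual from $1$ to $\varepsilon$ (Theorem \ref{high} and Corollary \ref{cor}).
\item For every $g$, given $\gamma$, $L$, a point $x_0$ and $s_0\in\partial g(x_0)$, one can reach the residual $\varepsilon(\|F(x_0)\|+\|s_0\|)$ with $O(\kappa\log^2(2\kappa/\varepsilon))$ evaluations of $F$ (Theorem \ref{upper}). Operations that involve only $g$ are not counted.
\end{itemize}
In particular, for an operator satisfying (SP) and (LC), solving $F(x)=u$ can be harder than solving $F(x)=0$ by a factor of order $\log(1/\varepsilon)$.

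The closest lower bound known to us is that of Etessami, Papadimitriou, Rubinstein and Yannakakis \cite{EPRY}: finding a fixed point of an order-preserving map of the $N\times N$ grid takes $\Omega(\log^2N)$ queries. From them we borrow the idea of a hidden path, off which one cannot tell on which side the solution lies. Related results are the $O(\log^2(1/\varepsilon))$ root finder of \cite{HLS} for planar maps with one coordinatewise monotonicity, and the impossibility of approximating, in distance, fixed points of planar maps that are nonexpansive in the maximum norm \cite{CLY}. These works do not treat pseudomonotone operators. Here the path must be built into an operator that satisfies (SP) on the whole space, with $\kappa$ close to $1$ in one case and with a cost proportional to $\kappa$ in the other. We also use nested intervals and chains in the tradition of \cite{NY}, random directions hidden by a flat zone as in \cite{WS}, and root finding on a level parameter as in \cite{BF}.

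Section \ref{hidden} describes the hard operators. Section \ref{lower} derives the lower bounds from them, and Section \ref{algo} presents the matching algorithm.

\section{Operators with a hidden solution}\label{hidden}

In this section, we reduce the lower bounds to the construction of a strongly monotone map whose zero is expensive to locate.

A \emph{method} generates points $x_1,x_2,\dots$, where $x_{n+1}$ is a measurable function of $F(x_1),\dots,F(x_n)$ and, for a randomized method, of a random seed. It may use $g$, $\gamma$ and $L$ in any way. A point that it returns is counted among the $x_n$. Up to a shift of the index, both algorithms of \cite{HCX} are deterministic methods.

We write $x=(\xi,z)\in\R\times\R^{m-1}$ and $u=(1,0)$. In Sections \ref{hidden} and \ref{lower} we take
$$
g(x)=-\ip{u}{x},\qquad\mbox{so that}\qquad \res(x)=\|F(x)-u\|.
$$
For a map $G$ and $a>0$, put $G^a(x)=aG(x/a)$, and let $G^0$ be the identity $I$. For $0<\beta\le1\le L$ and $R>0$, let $\mathcal G(\beta,L,R)$ be the class of maps $G:\R^m\to\R^m$ with the following properties:

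\medskip
(G1) $G$ is $L$-Lipschitz;

(G2) $\ip{G(x)-G(y)}{x-y}\ge\beta\|x-y\|^2$ whenever $\ip{u}{x-y}=0$;

(G3) $G(x)=x$ whenever $\|x\|\ge R$.
\medskip

\noindent If $G\in\mathcal G(\beta,L,R)$, then $G^a\in\mathcal G(\beta,L,aR)$ for $a>0$. No monotonicity is required in the direction $u$. The first lemma shows that (SP) tolerates this.

\begin{lemma}\label{embed}
Let $0<\gamma<\beta$ and $G\in\mathcal G(\beta,L,R)$ with $R\le R_0:=(\beta-\gamma)^2/(36L^2)$. Then $F(x)=u+G(x-u)$ satisfies {\rm (SP)} and {\rm (LC)}. Moreover, $F(0)=0$ and $\res(x)=\|G(x-u)\|$.
\end{lemma}

\begin{proof}
Only (SP) needs a proof. Put $\eta=\beta-\gamma\in(0,1)$ and $P=F-I$. The map $P$ is $2L$-Lipschitz and vanishes where $\|x-u\|\ge R$, so $\|P\|\le p:=2LR$. Let $x=y+te$ with $t>0$, $\|e\|=1$ and $\ip{F(y)}{e}\ge0$. We must show that
$$
\ip{F(x)}{e}=\ip{F(y)}{e}+t+\ip{P(x)-P(y)}{e}
$$
is at least $\gamma t$. This is clear if $P(x)=P(y)$, if $\ip{F(y)}{e}\ge2p$, or if $t\ge2p/\eta$.

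In the remaining case one of $x,y$ lies within distance $R$ of $u$, so $\|y-u\|\le R+2p/\eta$. Since $u=F(y)-P(y)-(y-u)$, we obtain
$$
s:=|\ip{u}{e}|\le2p+p+R+2p/\eta\le6p/\eta .
$$
Let $e'=e-\ip{u}{e}u$. Using (G1) twice and then (G2), we get
$$
\ip{F(x)-F(y)}{e}\ge\ip{F(y+te')-F(y)}{e'}-2Lts\ge t\big(\beta(1-s^2)-2Ls\big)\ge t(\beta-3Ls).
$$
Finally, $3Ls\le36L^2R/\eta\le\eta$, and hence $\ip{F(x)}{e}\ge\gamma t$.
\end{proof}

We now build a map $G=(A,B)$. The zeros of $B$ form a curve over the $\xi$-axis, which passes through $Q$ cells and is governed by a different map in each. The scalar $A$ indicates on which side the solution lies, but only in a thin tube around this curve. Below, $\med$ is the median of three numbers and $t_+=\max\{t,0\}$.

\begin{construction}\label{con}
\textbf{Data:} Numbers $\alpha,\delta\in(0,1]$, an integer $k\ge1$, and
$$
Q=2^{k+2},\qquad \tau=\delta^2/4,\qquad \rho=\alpha\tau/2,\qquad R=8Q/\alpha;
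$$
an index $i^*\in\{1,\dots,Q\}$; and maps $H_1,\dots,H_Q:\R^d\to\R^d$ with $H_i(z)=z$ for $\|z\|\ge1$.

\smallskip\noindent
\textbf{Cells:} For $1\le i\le Q$, let $a_i(\xi)=\min\{1,(3/2-|\xi-2i|)_+\}$. The sum of these amplitudes is at most $1$, and it equals $1$ on $\Xi=[3/2,2Q+1/2]$. At most one odd index $i$ has $a_i(\xi)>0$. Put $O_\xi=H_i^{a_i(\xi)}$ for this index, and $O_\xi=I$ if there is none. Define $E_\xi$ in the same way from the even indices.

\smallskip\noindent
\textbf{The map $B$:} If $d=1$, let $m=2$ and
$$
B(\xi,z)=O_\xi(E_\xi(z)).
$$
If $d>1$, let $m=2d+1$, $z=(z',z'')\in\R^d\times\R^d$, $\chi(z)=\min\{1,(2-\|z\|/2)_+\}$ and
$$
B(\xi,z)=z+\chi(z)\big(O_\xi(z')-z',\,E_\xi(z'')-z''\big).
$$

\noindent
\textbf{The map $G$:} With $w(x)=\alpha(\tau-\|B(x)\|)_+$ and $W(x)=\alpha(R-\|x\|)_+$, put
$$
A_0=\med\{-w,\ \xi-2i^*,\ w\},\qquad A=\med\{\xi-W,\ A_0,\ \xi+W\},\qquad G=(A,B).
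$$
The \emph{target} is the set $U=\{x:\|G(x)\|<\rho\}$.
\end{construction}

For later use, note that
\begin{equation}\label{ratio}
\rho/R=\alpha^2\delta^2\,2^{-k-8}.
\end{equation}
Computing $B(x)$ takes one evaluation of each $H_i$ with $a_i(\xi)>0$, hence at most two evaluations. We say that an evaluation \emph{opens} $H_i$ if it returns a vector of norm less than $\delta$.

\begin{lemma}\label{props}
Construction \ref{con} has the following properties.
\begin{enumerate}
\item[\rm(i)] $G$ satisfies {\rm (G3)}.
\item[\rm(ii)] If $\xi\in\Xi$ and $\|B(x)\|<\tau$, then computing $B(x)$ opens some $H_i$.
\item[\rm(iii)] If $x\in U$, then $A(x)=\xi-2i^*$, and computing $B(x)$ opens $H_{i^*}$. Conversely, $A(x)=\xi-2i^*$ whenever $|\xi-2i^*|<\rho$ and $\|B(x)\|<\rho$.
\item[\rm(iv)] If every $H_i-I$ is $\ell$-Lipschitz, then $O_\xi(z)-z$ and $E_\xi(z)-z$ are $\ell$-Lipschitz in $z$ and $\ell$-Lipschitz in $\xi$.
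\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\|x\|\ge R$, then $W=0$ and $A=\xi$. Also $\|z\|\ge4$ or $|\xi|\ge2Q+2$, and in either case $B=z$.

(ii) The maps $O_\xi$ and $E_\xi$ fix all vectors of norm at least $1$. Therefore, for every $\xi$,
\begin{equation}\label{small}
\|B(x)\|<\tau\quad\Longrightarrow\quad\|z\|<2 .
\end{equation}
If $d>1$, this gives $\chi(z)=1$. One amplitude is at least $1/2$, and the corresponding evaluation has norm less than $2\tau\le\delta$.

If $d=1$, let $a$ and $1-a$ be the amplitudes of $O_\xi$ and $E_\xi$, and put $v=E_\xi(z)$. When $a\ge\delta/4$, the outer evaluation has modulus $|B|/a<\delta$. When $a<\delta/4$, we have either $|v|<a$ or $v=B$. Thus $|v|<\delta/4$, and the inner evaluation has modulus $|v|/(1-a)<\delta$.

(iii) Suppose that $\|B(x)\|<\rho$. Then $\rho<w\le1/4$. If $|\xi|>2Q+2$, then $A_0=w\operatorname{sign}\xi$, and $A$ lies between $A_0$ and $\xi$, so $|A|>\rho$. If $|\xi|\le2Q+2$, then (\ref{small}) gives $W\ge6Q-4\ge|\xi-A_0|$, so $A=A_0$. Consequently $|A|<\rho$ holds exactly when $|\xi-2i^*|<\rho$, and then $A=\xi-2i^*$. For such $\xi$ the only positive amplitude is $a_{i^*}$, and (ii) applies.

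(iv) The claim about $z$ is immediate. Let $P=H_i-I$, so that $\|P(y)\|\le\ell(1-\|y\|)_+$. For $0<b<a$ and $\|z\|<a$, we have
$$
\|aP(z/a)-bP(z/b)\|\le(a-b)\ell\Big(1-\frac{\|z\|}{a}\Big)+b\ell\|z\|\Big(\frac1b-\frac1a\Big)=\ell(a-b).
$$
For $\|z\|\ge a$ the left side vanishes. Letting $b\to0$ covers the amplitude $0$. Thus $H_i^a(z)$ is $\ell$-Lipschitz in $a\ge0$. The amplitudes are $1$-Lipschitz, and the index used in $O_\xi$ or $E_\xi$ changes only across points where that map is $I$. The claim about $\xi$ follows.
\end{proof}

By Lemma \ref{props}(iii), the zeros of $G$ are the points $(2i^*,z)$ with $B(2i^*,z)=0$. Hence $G$ has exactly one zero whenever it satisfies (G1) and (G2).

Now let $H:\R^d\to\R^d$ be a random map with finitely many realizations, each equal to the identity for $\|z\|\ge1$. Consider finitely many independent copies of $H$, and a deterministic procedure that makes at most $n$ evaluations, choosing each copy and each point from the earlier answers. We call $H$ \emph{$(\delta,T)$-hard} if, for every $n$, every such procedure opens at most $n/T$ copies in expectation.

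\begin{lemma}\label{search}
In Construction \ref{con}, let $H_1,\dots,H_Q$ be independent copies of a $(\delta,T)$-hard map, and let $i^*$ be uniform and independent of them. Let $x_1,x_2,\dots$ be generated by a method applied to $G$.
\begin{enumerate}
\item[\rm(i)] If $n\le kT/8$, there is a realization of $G$ for which $x_1,\dots,x_n\notin U$ with probability at least $1/2$ over the seed.
\item[\rm(ii)] If the method is deterministic and $n<T/2$, there is a realization of $H_1,\dots,H_Q$ for which $x_1,\dots,x_n$ do not depend on $i^*$ and lie outside $U$ for every $i^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value $G(x)$ depends on $i^*$ only through $A_0(x)$. If computing $B(x)$ opens no map, then $w=0$ or $\xi\notin\Xi$ by Lemma \ref{props}(ii). Since $w\le1/4$, the value $A_0(x)$ is then the same for all $i^*$. If the computation opens $H_i$, then $|\xi-2i|<3/2$. In this case $A_0=-w$ for all $i^*>i$, and $A_0=w$ for all $i^*<i$.

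(i) Let $i_1,i_2,\dots$ be the distinct indices opened while computing $B(x_1),\dots,B(x_n)$, in order of first opening. Within one computation we evaluate the even map first.

Fix the seed and the maps $H_i$. By the previous paragraph, the signs of $i^*-i_1,\dots,i^*-i_j$ determine the run up to the next new opening, and so they determine $i_{j+1}$. Hence at most $2^j$ values of $i^*$ satisfy $i_{j+1}=i^*$. Summing over $0\le j<k$, we see that $i^*$ is among the first $k$ opened indices with probability at most $2^k/Q=1/4$.

Next, fix the seed and $i^*$. The run is then a procedure making at most $2n$ evaluations of the $H_i$. By Markov's inequality, it opens more than $k$ maps with probability at most $2n/(kT)\le1/4$.

A visit to $U$ opens $H_{i^*}$, so it has probability at most $1/2$ in total. Averaging over the realizations of $G$ gives (i).

(ii) For $i^*=1$, the expected number of opened maps is at most $2n/T<1$. Choose a realization for which none is opened. By induction, the first $n$ points and answers are the same for every $i^*$. None of these points lies in $U$, by Lemma \ref{props}(iii).
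\end{proof}

\section{Lower bounds for arbitrary methods}\label{lower}

In this section, we supply two hard maps and draw the consequences. Let $\mathcal F_m(\gamma,L)$ be the class of operators on $\R^m$ that satisfy (SP), (LC) and $F(0)=0$, and for which $F(x)=u$ has exactly one solution $x^\dagger$. On this class $\res(0)=1$. Replacing $F(x)$ by $F(cx)$ multiplies both $\gamma$ and $L$ by $c$, so only their ratio matters.

\subsection{The convergence rate in the plane}

Let $0<\alpha\le1/5$, $q=\alpha/2$ and $J\ge1$. Take independent uniform signs $\sigma_1,\dots,\sigma_J\in\{-1,1\}$, put $c_0=0$ and $c_j=c_{j-1}+\sigma_jq^j$, and define
\begin{equation}\label{H1}
H(z)=z-\sum_{j=1}^J\sigma_j\min\big\{q^j,\ \alpha(q^{j-1}-|z-c_{j-1}|)_+\big\},\qquad z\in\R .
\end{equation}

\begin{lemma}\label{hard1}
The map (\ref{H1}) is $(q^J,J/2)$-hard, and $H-I$ is $\alpha$-Lipschitz. Moreover, $H(z)=z-c_J$ if $|z-c_J|<q^J$, and $|H(z)|\ge q^J$ otherwise.
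\end{lemma}

\begin{proof}
The intervals $I_j=(c_j-q^j,c_j+q^j)$ are nested, and $I_0=(-1,1)$. The $j$th term of the sum is $\alpha$-Lipschitz and vanishes outside $I_{j-1}$. It equals $\sigma_jq^j$ on $I_j$, where $|z-c_{j-1}|<2q^j\le q^{j-1}/2$. Thus the terms vary on disjoint sets, and $H-I$ is $\alpha$-Lipschitz. In particular $H$ is increasing, and the last assertion follows.

To prove hardness, we give the procedure more information. An evaluation at $z$ discloses $\sigma_1,\dots,\sigma_j$, where $j\ge1$ is the first index with $z\notin I_j$, or $j=J$ if there is none. These signs determine $H(z)$, and the undisclosed signs of all copies remain independent and uniform. Given $\sigma_1,\dots,\sigma_{j-1}$, the two candidates for $I_j$ are disjoint. Each newly disclosed sign therefore ends the disclosure with conditional probability at least $1/2$. So $n$ evaluations disclose at most $2n$ signs in expectation. Opening a copy requires $z\in I_J$, which discloses all its $J$ signs.
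\end{proof}

Our first main result is the following.

\begin{theorem}\label{plane}
Let $0<\gamma<1<L$. There is a constant $C=C(\gamma,L)$ such that the following statements hold.
\begin{enumerate}
\item[\rm(i)] For every randomized method and every $n\ge1$, there is $F\in\mathcal F_2(\gamma,L)$ such that $\min_{j\le n}\res(x_j)\ge e^{-C\sqrt n}$ with probability at least $1/2$.
\item[\rm(ii)] For every deterministic method, there is $F\in\mathcal F_2(\gamma,L)$ such that $\res(x_n)\ge e^{-C\sqrt n}$ for all $n\ge1$.
\item[\rm(iii)] For every deterministic method and every positive sequence $\varepsilon_n\to0$, there is $F\in\mathcal F_2(\gamma,L)$ such that $\|x_n-x^\dagger\|\ge\varepsilon_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha=\min\{1/5,(1-\gamma)/3,(L-1)/6\}$ and $\beta=1-2\alpha>\gamma$. Let $R_0$ be as in Lemma \ref{embed}, and set $C=\ln(1/R_0)+112\ln(1/q)$. We use Construction \ref{con} with copies of (\ref{H1}) and $\delta=q^J$.

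We first check that $G\in\mathcal G(\beta,L,R)$. By Lemma \ref{props}(iv), the difference quotients of $B$ in $z$ lie in $[(1-\alpha)^2,(1+\alpha)^2]\subset[\beta,1+3\alpha]$. This gives (G2). Those in $\xi$ have modulus at most $\alpha+(1+\alpha)\alpha\le3\alpha$. Hence
$$
|B(x)-B(\tilde x)|\le|z-\tilde z|+5\alpha\|x-\tilde x\| .
$$
In particular $B$ is $2$-Lipschitz, so $w$ and $W$ are $2\alpha$-Lipschitz. A median changes by no more than the largest change in its arguments. Therefore
$$
|A(x)-A(\tilde x)|\le|\xi-\tilde\xi|+2\alpha\|x-\tilde x\| .
$$
The Lipschitz constant of $G$ is thus at most $1+\sqrt{29}\,\alpha\le L$.

By Lemmas \ref{props}(iii) and \ref{hard1}, the target $U$ is the open disc of radius $\rho$ around the zero $x^*$ of $G$, and $G(x)=x-x^*$ on $U$. Its closure lies in $\{\|x\|<R\}$. If $J=k$, then (\ref{ratio}) and $q\le1/10$ give
\begin{equation}\label{planar}
\rho/R=q^{2k+2}2^{-k-6}\ge q^{7k},\qquad kT/8=k^2/16 .
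\end{equation}

(i) Take $J=k=\lceil4\sqrt n\rceil\le5\sqrt n$ and $F(x)=u+G^{R_0/R}(x-u)$. By Lemma \ref{embed}, $F\in\mathcal F_2(\gamma,L)$. After a change of variables, a method for $F$ is a method for $G$. Lemma \ref{search}(i) and (\ref{planar}) give a realization for which, with probability at least $1/2$, the first $n$ residuals are at least $R_0\rho/R\ge R_0q^{35\sqrt n}\ge e^{-C\sqrt n}$.

For (ii) and (iii) we plant each hard map in the target of the previous one. We work in the variable $x-u$, which we again call $x$. We construct maps $G_s\in\mathcal G(\beta,L,R_0)$ and open discs $D_s$, with centres $y_s$ and radii $r_s$, such that
\begin{equation}\label{nest}
G_s(x)=x-y_s\ \mbox{ on } D_s,\qquad \|G_s(x)\|\ge r_s\ \mbox{ off } D_s .
\end{equation}
Start with $G_0=I$, $y_0=0$ and $r_0=R_0$. At stage $s\ge1$, take a map $G$ as above, put $a=r_{s-1}/R$, and define
$$
G_s(x)=\begin{cases}G^a(x-y_{s-1}),&x\in D_{s-1},\\ G_{s-1}(x),&x\notin D_{s-1},\end{cases}
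\qquad D_s=y_{s-1}+aU,\qquad r_s=a\rho .
$$
The two formulas agree on the boundary of $D_{s-1}$. Cutting segments at this boundary shows that (G1) and (G2) are preserved. Conditions (G3) and (\ref{nest}) are clear.

We have $\overline{D_s}\subset D_{s-1}$, $r_s\le r_{s-1}/2$ and $\|G_s-G_{s-1}\|\le2Lr_{s-1}$. Hence $G_s$ converges uniformly to a map $G_\infty\in\mathcal G(\beta,L,R_0)$, which equals $G_s$ off $D_s$. By (\ref{nest}), the common point of the discs is the unique zero of $G_\infty$. Lemma \ref{embed} turns $G_\infty$ into an operator $F\in\mathcal F_2(\gamma,L)$.

Once $G_{s-1}$ is fixed, a method applied to $G_s$ is a method applied to $G$, through the substitution $x\mapsto(x-y_{s-1})/a$. If its first $n_s$ points on $G_s$ avoid $D_s$, then it generates the same $n_s$ points and values on $G_\infty$. It remains to choose $G$ and $n_s$ at each stage.

(ii) Take $n_s=4^s$ and $J=k=2^{s+2}$. By Lemma \ref{search}(i), we can choose $G$ so that the first $n_s$ points avoid $D_s$. By (\ref{planar}), $r_s\ge R_0q^{56\cdot2^s}$. Given $n$, let $s\ge1$ be least with $4^s\ge n$. Then $2^s\le2\sqrt n$, and
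$$
\res(x_n)\ge r_s\ge R_0q^{112\sqrt n}\ge e^{-C\sqrt n}.
$$

(iii) Take $k=1$, so that $Q=8$ and $a=\alpha r_{s-1}/64$ does not depend on $J$. Choose $n_s>n_{s-1}$ with $\varepsilon_{n_s}\le6a$, and then $J=4n_s+1$. Fix the maps $H_i$ given by Lemma \ref{search}(ii). In the variables of $G$, the first coordinate of the $n_s$th point is at distance at least $7$ from $2i^*$ for one of the choices $i^*=1$ and $i^*=8$. Make this choice. The $n_s$th point on $G_s$ is then at distance at least $6a$ from $D_s$, which contains the zero of $G_\infty$. Thus $\|x_{n_s}-x^\dagger\|\ge\varepsilon_{n_s}$ for every $s$.
\end{proof}

\begin{remark}
Part (iii) with $\varepsilon_n=1/\ln(n+1)$ shows that the rates in \cite[Remark 1 and Theorem 3.3]{HCX} fail for general $g$, even when the solution is unique. No deterministic change of the stepsizes can restore them. The dimension two in parts (i) and (ii) is the smallest possible, because bisection reduces $|F(x)-u|$ linearly on the real line.
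\end{remark}

\subsection{The dependence on the condition number}

In this subsection, we replace (\ref{H1}) by a chain in which each digit costs a number of evaluations proportional to $\kappa$. For integers $K,N\ge1$, put
$$
\theta=\frac{K}{K+1},\qquad r=\frac1{10K},\qquad t_l=\frac{\theta^{2l}r}{K+1},\qquad D=2N^2(K+1)^2 .
$$
Let $\R^d=Z_0\oplus\dots\oplus Z_N$ with $Z_0=\R$ and $Z_l=\R^D$ for $l\ge1$. Let $v_l$ be a uniformly random standard basis vector of $Z_l$, independently for each $l$. Thus $v_0$ is deterministic. Denote by $\Pi_l$ the metric projection of $\R^d$ onto $\{y\in Z_l:\|y\|\le t_l\}$, and define
$$
\Phi(z)=\min\{\|z\|,(2r-\|z\|)_+\}\frac{z}{\|z\|},\qquad
\Psi(z)=\min\Big\{K\|z\|,\frac{(1-\|z\|)_+}{4}\Big\}\frac{z}{\|z\|},
$$
$$
b(z)=\min\Big\{r,\frac{(1-\|z\|)_+}{4}\Big\},\qquad
S(y)=\sum_{l=0}^{N-1}\big(\ip{\Pi_ly}{v_l}-(1-\theta)t_l\big)_+v_{l+1},
$$
with $\Phi(0)=\Psi(0)=0$. The hard map is
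\begin{equation}\label{H2}
H(z)=z+\Psi(z)-KS(\Phi(z))-b(z)v_0 .
\end{equation}

\begin{lemma}\label{hard2}
The map (\ref{H2}) is $\frac12$-strongly monotone, and $H-I$ is $2K$-Lipschitz and bounded in norm by $\frac12$. Moreover, $H$ is $(\delta,N/2)$-hard for $\delta=e^{-2N/K}/(80K^2)$.
\end{lemma}

\begin{proof}
Where it is differentiable, a radial map $f(\|z\|)z/\|z\|$ has a symmetric Jacobian with eigenvalues $f'(\|z\|)$ and $f(\|z\|)/\|z\|$. Hence $\Phi$ is nonexpansive, $\Psi$ is $K$-Lipschitz, and $\Psi+I/4$ is monotone. The $l$th coefficient of $S$ is a $1$-Lipschitz function of the $Z_l$-component, so $S$ is nonexpansive. Also $S(0)=0$.

For $\|z\|\le2r$ we have $H-I=K(I-S\circ\Phi)-rv_0$, which is monotone and $2K$-Lipschitz. For $\|z\|\ge2r$ we have $H-I=\Psi-bv_0$, which is $(K+\frac14)$-Lipschitz and becomes monotone when $I/2$ is added. Cutting segments at the sphere $\|z\|=2r$ gives the first two claims. Furthermore, $\|H(z)-z\|\le\frac14+Kr+r<\frac12$, and $H(z)=z$ for $\|z\|\ge1$.

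The point $z^*=\sum_{l=0}^Nt_lv_l$ has norm at most $t_0/(1-\theta)=r$. Hence $\Phi(z^*)=z^*$, and
$$
H(z^*)=(K+1)z^*-K\sum_{l=0}^{N-1}\theta t_lv_{l+1}-rv_0=0 .
$$
Call a standard basis vector $v$ of $Z_l$ \emph{active} at $z$ if $\ip{\Pi_l\Phi(z)}{v}>(1-\theta)t_l$. Since $\|\Pi_l\Phi(z)\|\le t_l$, each block has at most $(K+1)^2$ active vectors. From $\theta\ge e^{-1/K}$ we get $t_N\ge4\delta$. If $\|H(z)\|<\delta$, then strong monotonicity gives $\|z-z^*\|<2\delta\le\theta t_N$. As $\Pi_N\circ\Phi$ is nonexpansive and maps $z^*$ to $t_Nv_N$, the vector $v_N$ is then active.

We again give the procedure more information. The vector $v_0$ is disclosed from the start. An evaluation at $z$ discloses every active $v_l$, together with $v_{l+1}$ if $l<N$. These data determine $H(z)$. Given the history, each undisclosed $v_l$ is uniform on those basis vectors of $Z_l$ that have not been active in an earlier evaluation of its copy.

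Call an evaluation \emph{lucky} if it is among the first $N$ evaluations of its copy and some previously undisclosed $v_l$ is active. The conditional probability of this event is at most
$$
\frac{N(K+1)^2}{D-N(K+1)^2}\le\frac1N .
$$
If the first $j<N$ evaluations of a copy are not lucky, they disclose at most $v_0,\dots,v_j$. An opened copy has therefore had a lucky evaluation or more than $N$ evaluations. So $n$ evaluations open at most $n/N+n/N$ copies in expectation.
\end{proof}

This leads to our second main result.

\begin{theorem}\label{high}
Let $\gamma=1/8$, $L\ge8$ and $n\ge1$, so that $\kappa\ge64$. There is a dimension $m$, bounded by a polynomial in $n$ and $\kappa$, with the following property. For every randomized method there is $F\in\mathcal F_m(\gamma,L)$ such that, with probability at least $1/2$,
$$
\min_{j\le n}\res(x_j)\ge\kappa^{-8}\exp\big(-230\sqrt{n/\kappa}\,\big).
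$$
\end{theorem}

\begin{proof}
Put $K=\lfloor\kappa/64\rfloor\ge\kappa/128$, $k=\lceil4\sqrt{n/K}\rceil$ and $N=Kk$. We use Construction \ref{con} with $\alpha=1$, copies of (\ref{H2}), and $\delta=e^{-2k}/(80K^2)$. The dimension is $m=3+4N^3(K+1)^2$.

Write $B=z+\chi(z)P(\xi,z)$. By Lemmas \ref{hard2} and \ref{props}(iv), the map $P$ is $2K$-Lipschitz in $z$ and $3K$-Lipschitz in $\xi$, and $P(\xi,\cdot)+I/2$ is monotone. Since the amplitudes sum to at most $1$, we also have $\|P\|\le\frac12$. The function $\chi$ is $\frac12$-Lipschitz with values in $[0,1]$, and
$$
B(\xi,z)-B(\xi,\tilde z)=z-\tilde z+\chi(z)\big(P(\xi,z)-P(\xi,\tilde z)\big)+\big(\chi(z)-\chi(\tilde z)\big)P(\xi,\tilde z).
$$
Hence $B(\xi,\cdot)$ is $\frac14$-strongly monotone and $4K$-Lipschitz. It follows that $B$ is $5K$-Lipschitz in $x$, and so is $A$. Thus $G\in\mathcal G(\frac14,8K,R)$, where $8K\le L$.

Lemma \ref{embed}, applied with $8K$ in place of $L$, has $R_0\ge2^{-18}K^{-2}$. It shows that $F(x)=u+G^{R_0/R}(x-u)$ belongs to $\mathcal F_m(\gamma,L)$. We have $kT/8=Kk^2/16\ge n$. By Lemma \ref{search}(i) and (\ref{ratio}), there is a realization for which, with probability at least $1/2$, the first $n$ residuals are at least
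$$
R_0\,\delta^2\,2^{-k-8}\ge2^{-39}K^{-6}e^{-5k}\ge\tfrac18\kappa^{-6}e^{-5k}.
$$
To finish, use $k\le1+46\sqrt{n/\kappa}$ and $8e^5\le\kappa^2$.
\end{proof}

\begin{remark}
The same bounds hold for the $\ell_1$ penalty used in \cite[Example 4.1]{HCX}. Let $g=\|\cdot\|_1/\sqrt m$ and $e=(1,\dots,1)$. Rotate a map $G$ as in Lemma \ref{embed} so that $u=e/\sqrt m$, and put $F(x)=u+G(x+e)$. Conditions (SP) and (LC) are unaffected. If $\|x+e\|<1$, then $\partial g(x)=\{-u\}$ and $\res(x)=\|G(x+e)\|$. At all other points, the monotonicity of $\partial g$ gives $\res(x)\ge\|x+e\|=\|G(x+e)\|$. The point $-e-u$ takes the role of the origin.
\end{remark}

\section{A golden ratio algorithm with bisection}\label{algo}

In this section, $g$ is again arbitrary, and we show that the residual bounds above are attained. On a sublevel set of $g$, the classical variational inequality for $F$ can be solved at a linear rate. One proximal step then tells us whether to raise or lower the level.

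Suppose that $\gamma$, $L$, a point $x_0$ and $s_0\in\partial g(x_0)$ are given, and put
$$
\Delta=\|F(x_0)\|+\|s_0\| .
$$
If $\Delta=0$, then $x_0$ is a solution. Otherwise we replace $F$ and $g$ by
$$
\Delta^{-1}F(x_0+\Delta x/L)\qquad\mbox{and}\qquad L\Delta^{-2}\big(g(x_0+\Delta x/L)-g(x_0)\big).
$$
This divides all residuals by $\Delta$. We may thus assume that $x_0=0$, $g(0)=0$, $L=\Delta=1$ and $\gamma=1/\kappa$. Let $h$ equal $g$ on the ball $\{\|x\|\le3\kappa\}$ and $+\infty$ elsewhere. The sets $C_r=\{x:h(x)\le r\}$ are compact and convex, and $h\ge-3\kappa$ because $\|s_0\|\le1$. Let $\varphi=(1+\sqrt5)/2$, and let $P_C$ denote the metric projection onto $C$.

\begin{algorithm}[Golden ratio algorithm with bisection]\label{alg}
\mbox{}\\
\textbf{Initialization:} Given $\varepsilon\in(0,1)$, set
$$
\tau=\frac{\varepsilon}{23\kappa},\qquad N=2+\Big\lceil12\kappa\ln\frac{96\kappa}{\tau}\Big\rceil,\qquad r_-=-3\kappa,\qquad r_+=32\kappa^2 .
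$$
\textbf{Test of a level $r$:} If $C_r$ is empty, reject $r$. Otherwise choose $z_1=\bar z_0\in C_r$ and compute, for $n=1,\dots,N$,
$$
\bar z_n=\frac{(\varphi-1)z_n+\bar z_{n-1}}{\varphi},\qquad z_{n+1}=P_{C_r}\Big(\bar z_n-\frac12F(z_n)\Big).
$$
Put
$$
x=z_{N+1},\qquad v=F(z_N)+2(z_{N+1}-\bar z_N),\qquad y=\prox_h(x-v).
$$
Accept $r$ if $h(y)\le r$, and reject it otherwise.

\smallskip\noindent
\textbf{Iterative Steps:} Test $r_+$. While $r_+-r_->\tau^2$, test the midpoint of $[r_-,r_+]$. The midpoint replaces $r_+$ if it is accepted, and $r_-$ if it is rejected. Return the point $y$ from the test of the final $r_+$.
\end{algorithm}

The next lemma follows from Malitsky's energy estimate \cite{M}, with the strong pseudomonotonicity term retained as in \cite{HCX}.

\begin{lemma}\label{inner}
If $C_r\ne\emptyset$, the test of $r$ produces $x\in C_r$, $v$ and $y$ such that
\begin{gather}
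\|v-F(x)\|\le\tau,\qquad \ip{v}{z-x}\ge0\quad\forall z\in C_r,\label{cert}\\
\ip{v}{y-x}+h(y)+\|x-y\|^2\le r.\label{proxin}
\end{gather}
\end{lemma}

\begin{proof}
The second part of (\ref{cert}) is the characterization of the projection $z_{N+1}$. Inequality (\ref{proxin}) follows from $x-v-y\in\partial h(y)$ and $h(x)\le r$.

Since $F$ is continuous and $C_r$ is compact and convex, the classical variational inequality on $C_r$ has a solution $p$ \cite{KS}. By (SP),
\begin{equation}\label{minty}
\ip{F(z)}{z-p}\ge\kappa^{-1}\|z-p\|^2,\qquad\forall z\in C_r .
\end{equation}
Let $n\ge2$. The projections defining $z_{n+1}$ and $z_n$, together with $z_n-\bar z_{n-1}=\varphi(z_n-\bar z_n)$, give
$$
\ip{2(z_{n+1}-\bar z_n)+F(z_n)}{p-z_{n+1}}\ge0,\qquad
\ip{2\varphi(z_n-\bar z_n)+F(z_{n-1})}{z_{n+1}-z_n}\ge0 .
$$
Adding these inequalities and using (\ref{minty}), we obtain
\begin{align*}
\|z_{n+1}-p\|^2\le{}&\|\bar z_n-p\|^2+(\varphi-1)\|z_{n+1}-\bar z_n\|^2-\varphi\|z_n-\bar z_n\|^2-\varphi\|z_{n+1}-z_n\|^2\\
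&-\kappa^{-1}\|z_n-p\|^2+\ip{F(z_n)-F(z_{n-1})}{z_n-z_{n+1}} .
\end{align*}
The last term is at most $\frac12\|z_n-z_{n-1}\|^2+\frac12\|z_{n+1}-z_n\|^2$. Since $z_{n+1}=\varphi^2\bar z_{n+1}-\varphi\bar z_n$, the left side equals
$$
\varphi^2\|\bar z_{n+1}-p\|^2-\varphi\|\bar z_n-p\|^2+(\varphi-1)\|z_{n+1}-\bar z_n\|^2 .
$$
Also, $\varphi\|z_n-\bar z_n\|^2+\kappa^{-1}\|z_n-p\|^2\ge\|\bar z_n-p\|^2/(2\kappa)$. Hence $V_n=\varphi^2\|\bar z_n-p\|^2+\|z_n-z_{n-1}\|^2$ satisfies
$$
V_{n+1}\le\Big(\varphi^2-\frac1{2\kappa}\Big)\|\bar z_n-p\|^2+\frac12\|z_n-z_{n-1}\|^2\le\Big(1-\frac1{6\kappa}\Big)V_n .
$$
The diameter of $C_r$ is at most $6\kappa$, so $\sqrt{V_2}\le12\kappa$ and $\sqrt{V_N}\le\tau/8$. Finally,
$$
\|v-F(x)\|\le\|z_{N+1}-z_N\|+2\varphi^2\|\bar z_{N+1}-\bar z_N\|\le(1+4\varphi)\sqrt{V_N}\le\tau .
$$
This proves the first part of (\ref{cert}).
\end{proof}

\begin{theorem}\label{upper}
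Let $F$ satisfy {\rm (SP)} and {\rm (LC)}, and let $g$ be proper, convex and lower semicontinuous. Then Algorithm \ref{alg} returns a point whose residual, in the original variables, is at most $\varepsilon\Delta$. It uses $O(\kappa\ln^2(2\kappa/\varepsilon))$ evaluations of $F$, with an absolute implied constant.
\end{theorem}

\begin{proof}
There are at most $2+\log_2(35\kappa^2/\tau^2)$ tests, each with at most $N$ evaluations. This gives the count. The first level $32\kappa^2$ is accepted: its sublevel set contains $0$, and $\|x-v\|\le3\kappa+(1+3\kappa)+\tau\le8\kappa$, so that $h(y)\le h(0)+\frac12\|x-v\|^2\le32\kappa^2$.

Let $r_-$ and $r_+$ be the final levels, let $x_+,v_+,y_+$ come from the test of $r_+$, and put $\nu=\|x_+-y_+\|$. We claim that
\begin{equation}\label{claim}
\nu\le11\kappa\tau .
\end{equation}
Suppose not, and put $\omega=r_+-h(y_+)$. Since $y_+\in C_{r_+}$, Lemma \ref{inner} gives
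\begin{equation}\label{omega}
0\le\ip{v_+}{y_+-x_+}\le\omega-\nu^2 .
\end{equation}
Thus $\omega\ge\nu^2>\tau^2\ge r_+-r_-$, and so $h(y_+)<r_-$. In particular $r_->-3\kappa$ and $C_{r_-}\neq\emptyset$. The level $r_-$ has therefore been tested, and its test produced $x_-,v_-,y_-$ with $h(y_-)>r_-$.

We first show that $x_-$ is close to $x_+$. Put $x'=x_++(\tau^2/\omega)(y_+-x_+)$. By convexity and (\ref{omega}),
$$
h(x')\le r_+-\tau^2\le r_-,\qquad \|x'-x_+\|\le\tau^2/\nu\le\tau,\qquad \ip{v_+}{x'-x_+}\le\tau^2 .
$$
Let $p$ solve the classical variational inequality on $C_{r_-}\subset C_{r_+}$. From (\ref{minty}) and (\ref{cert}) we get
\begin{align*}
\kappa^{-1}\|x_--p\|^2&\le\ip{F(x_-)}{x_--p}\le\tau\|x_--p\|,\\
\kappa^{-1}\|x'-p\|^2&\le\ip{F(x')-v_+}{x'-p}+\ip{v_+}{x'-x_+}+\ip{v_+}{x_+-p}\le2\tau\|x'-p\|+\tau^2 .
\end{align*}
Hence $\|x_--p\|\le\kappa\tau$ and $\|x'-p\|\le3\kappa\tau$, which yields
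\begin{equation}\label{close}
\|x_+-x_-\|\le5\kappa\tau,\qquad\|v_+-v_-\|\le7\kappa\tau .
\end{equation}

Next we use the rejection of $r_-$. Put $\psi(y)=\ip{v_-}{y-x_-}+h(y)-r_-$. Choose $t\in(0,1)$ with $th(y_+)+(1-t)h(y_-)=r_-$. Then $ty_++(1-t)y_-\in C_{r_-}$, and (\ref{cert}) gives $t\psi(y_+)+(1-t)\psi(y_-)\ge0$. By (\ref{proxin}), $\psi(y_-)\le0$. Therefore $\psi(y_+)\ge0$, which implies $\omega\le\tau^2+\ip{v_-}{y_+-x_-}$. Combining this with (\ref{omega}), (\ref{cert}) and (\ref{close}), we find
\begin{align*}
\nu^2&\le\tau^2+\ip{v_-}{y_+-x_-}-\ip{v_+}{y_+-x_+}\\
&=\tau^2+\ip{v_--v_+}{y_+-x_-}-\ip{v_+}{x_--x_+}\le\tau^2+7\kappa\tau(\nu+5\kappa\tau).
\end{align*}
So $\nu(\nu-7\kappa\tau)\le36\kappa^2\tau^2$, which is impossible for $\nu>11\kappa\tau$. This proves (\ref{claim}).

The vector $s=x_+-v_+-y_+$ belongs to $\partial h(y_+)$, and
$$
\|F(y_+)+s\|\le2\nu+\tau\le23\kappa\tau=\varepsilon .
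$$
It remains to show that $\|y_+\|<3\kappa$, for then $\partial h(y_+)=\partial g(y_+)$. Suppose that $y_+=3\kappa e$ with $\|e\|=1$. Since $s_0\in\partial h(0)$, we have $\ip{s-s_0}{e}\ge0$, and so $\ip{F(y_+)}{e}\le\varepsilon+\|s_0\|<2$.

On the other hand, $\ip{F(te)}{e}>0$ for every $t>\kappa$. Otherwise (SP), with $y=te$ and $x=0$, would give $\|F(0)\|\ge t/\kappa>1$. By continuity, $\ip{F(\kappa e)}{e}\ge0$. Now (SP), with $y=\kappa e$ and $x=y_+$, gives $\ip{F(y_+)}{e}\ge2$, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Consider the least number of evaluations with which a method can guarantee $\res(x)\le\varepsilon\Delta$ for all $g$, $x_0$, $s_0$ as above and all $F$ satisfying {\rm (SP)} and {\rm (LC)}. The method may be deterministic, or randomized with success probability $2/3$.
\begin{enumerate}
\item[\rm(i)] If the dimension is unrestricted, $\kappa\ge64$ and $\varepsilon\le\kappa^{-16}$, this number is $\Theta(\kappa\ln^2(1/\varepsilon))$, with absolute constants.
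\item[\rm(ii)] If $m=2$ and $\kappa>1$ is fixed, it is $\Theta(\ln^2(1/\varepsilon))$ as $\varepsilon\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{upper} gives both upper bounds. The problems in $\mathcal F_m(\gamma,L)$ have $\Delta=1$ at $x_0=0$. If $\varepsilon\le\kappa^{-16}$ and $n<\kappa\ln^2(1/\varepsilon)/460^2$, the bound in Theorem \ref{high} exceeds $\varepsilon$. This proves (i). Part (ii) follows in the same way from Theorem \ref{plane}(i).
\end{proof}

\section{Conclusions}

Strong pseudomonotonicity and Lipschitz continuity of the operator alone do not support the rates stated in \cite{HCX} for a general convex term. Under these hypotheses, no deterministic method can guarantee a rate for the distance to the solution. For the residual, the optimal number of evaluations has the order $\kappa\log^2(1/\varepsilon)$ in the ranges of Corollary \ref{cor}, and golden ratio iterations inside a bisection attain it. A linear rate therefore needs an additional assumption, such as strong monotonicity, an indicator function $g$, or a condition linking $F$ and $g$.

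Two questions remain. Algorithm \ref{alg} uses $\gamma$, $L$ and projections onto sublevel sets, and we have not shown that the same order is possible when the constants are unknown and proximal steps are counted as well. We also have not determined the joint dependence on $m$ and $\kappa$ in intermediate dimensions.

\end{document}
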